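\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{Strongly Convex Divergences and Bayes Risk:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Melbourne's Bayes risk inequality for $\kappa$-convex
divergences, with its full remainder term, from one second moment identity and
two lines drawn under a convex function. We also correct the accompanying
refinement of Pinsker's inequality.
\end{abstract}

\section{Introduction}

The $f$-divergences of Csisz\'ar \cite{Csi} and Ali and Silvey \cite{AS} compare
two distributions by averaging a convex function $f$ of their likelihood ratio.
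They limit how well hypotheses can be told apart. If densities $p_i$ have prior
weights $\lambda_i$ and $q$ is any further density, an inequality of Gushchin
\cite{Gus} and Guntuboyina \cite{Gun}, which contains Fano's, reads
\begin{align} \label{eq: GG}
    \sum_i \lambda_i D_f(p_i||q) \geq D_f(R||Q).
\end{align}
Here $R$ is the error probability of the Bayes estimator, and $Q$ is its error
probability when the observation is replaced by an independent sample from $q$.
The main theorem of Melbourne \cite[Theorem 4.1]{Mel} adds $\kappa W/2$ to the
right side when $f$ is $\kappa$-convex, where $W$ is the sum of two weighted
$\chi^2$-divergences and an integrated variance.\footnote{All references to
\cite{Mel}, corrections included, concern the arXiv version of September 2020.}

The proof in \cite{Mel} follows that of \cite{Gun} through three applications of
Jensen's inequality, one over the labels and two under reweighted densities. Each
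is strengthened by a variance term, and these terms are then evaluated separately.
Our observation is that their sum $W$ is just the difference between the two sides
of \eqref{eq: GG} for the function $t^2$. Both sides are linear in $f$, so
Melbourne's inequality for $f$ is the same statement as \eqref{eq: GG} for
$f(t)-\kappa t^2/2$. That statement, in turn, is the integral of a single pointwise
bound. No remainder has to be carried through an inequality, and infinite
divergences and zeros of $q$ are covered by the same computation.

The closest earlier result is due to Sason \cite[Theorem 1]{Sas}. For fully
supported distributions on a countable alphabet, he showed that a channel reduces
a $\kappa$-convex divergence by at least $\kappa/2$ times the amount by which it
reduces $\chi^2$. Exact formulas for such a loss, in terms of Bregman divergences,
are given by Collet \cite{Col} and by Sayer and Williamson \cite{SW}. Since
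\eqref{eq: GG} is a data processing inequality for joint laws of label and
observation (see \cite{Gus} and \cite[Lemma 3.3]{CGZ}), those results offer another
route to the theorem. That route still requires the identification of $W$, and it
spends a general theorem on a step for which two affine functions suffice. The
devices we do use are standard. Subtracting a quadratic is how the strengthened
Jensen inequality is proved in \cite[Lemma 2.4]{Mel}, and integrating affine
minorants underlies both Jensen's inequality and the variational formula for
$f$-divergences \cite{NWJ}. Our contribution is the identification of $W$ and the
shortening it permits.

The paper is arranged as follows. Section \ref{sec: convex} records the one fact
about convex functions that is needed. Section \ref{sec: Bayes} proves the theorem,
for an arbitrary estimator, and derives its consequences for total variation. There
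we also show that the refinement of Pinsker's inequality in \cite[Theorem 4.2]{Mel}
is false as printed, and prove it with two missing weights restored.

\subsection*{Notation}

Densities are probability densities with respect to a fixed measure $\mu$ on a
measurable space $\mathcal X$, and logarithms are natural. Given
$0\leq a\leq 1\leq b\leq\infty$, put $I=[a,b]\cap\mathbb R$. A pair $u,v\geq 0$
\emph{has ratio in $I$} if $av\leq u\leq bv$, where the upper constraint is dropped
when $b=\infty$. This property is preserved by nonnegative combinations and by
integration.

Convex functions on $I$ are taken to be continuous, and finite except possibly for
the limiting value $+\infty$ at $0$. This includes the restriction to $I$ of every
convex $f:(0,\infty)\to\mathbb R$, with $f(0)=\lim_{t\downarrow0}f(t)$. Without
requiring $f(1)=0$, we write
\[
    D_f(p||q)=\int q f\Big(\frac pq\Big)\,d\mu,\qquad
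    D_f(R||Q)=(1-Q)f\Big(\frac{1-R}{1-Q}\Big)+Qf\Big(\frac RQ\Big)
\]
for densities $p,q$ and numbers $R,Q\in[0,1]$. As usual $0\cdot\infty=0$,
$0f(0/0)=0$, and $0f(u/0)=u\lim_{t\to\infty}f(t)/t$ for $u>0$. Accordingly $u^2/0$
is $0$ for $u=0$ and $\infty$ otherwise. The choices $t\log t$, $(t-1)^2$ and
$|t-1|/2$ give the relative entropy $D(p||q)$, the divergence
$\chi^2(p||q)=\int p^2/q\,d\mu-1$, and the total variation $|p-q|_{TV}$.

\section{Strong convexity and affine minorants} \label{sec: convex}

\begin{defn}
For $\kappa\geq0$, a function $f$ is $\kappa$-convex on an interval if
$f(t)-\kappa t^2/2$ is convex there.
\end{defn}

Expanding the squares turns this into the condition used in \cite{Mel},
\[
    f((1-t)x+ty)\leq(1-t)f(x)+tf(y)-\kappa t(1-t)(x-y)^2/2,\qquad t\in[0,1].
\]
By continuity, it makes no difference whether it is imposed on $(a,b)$ or on $I$.

A convex function is the upper envelope of the lines below it
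\cite[Theorem 12.1]{Roc}. We use this in homogeneous form. The appendix checks it
against the conventions above.

\begin{lem} \label{lem: lines}
If $g$ is convex on $I$ and $(u,v)$ has ratio in $I$, then
\[
    v\,g(u/v)=\sup\{\alpha u+\beta v \;:\; \alpha t+\beta\leq g(t)
    \text{ for all } t\in I\}.
\]
\end{lem}

In particular $qg(p/q)$ has an integrable lower bound $\alpha p+\beta q$. Thus all
divergences below take values in $(-\infty,\infty]$ and are additive in the convex
function.

\section{Bayes risk and total variation} \label{sec: Bayes}

Let $p_1,\dots,p_n$ and $q$ be densities, let $\lambda_i\geq0$ sum to $1$, and let
$T:\mathcal X\to\{1,\dots,n\}$ be measurable. Put
\[
    R=1-\int\lambda_Tp_T\,d\mu,\qquad Q=1-\int\lambda_Tq\,d\mu .
\]
The case treated in \cite{Mel} is the Bayes estimator
$T(x)=\arg\max_i\lambda_ip_i(x)$, for which $R$ is the Bayes risk. Write
$\bar p=\sum_{i\neq T}\lambda_ip_i/(1-\lambda_T)$ for the average over the rejected
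labels, with $\bar p=0$ where $\lambda_T=1$. The estimator splits
$\sum_i\lambda_ip_i$ and $q$ into mixtures of the densities
\[
    \rho_1=\frac{\lambda_Tp_T}{1-R},\quad
    \rho_2=\frac{(1-\lambda_T)\bar p}{R}
    \qquad\text{and}\qquad
    q_1=\frac{\lambda_Tq}{1-Q},\quad
    q_2=\frac{(1-\lambda_T)q}{Q},
\]
respectively.

\begin{thm}[Melbourne \cite{Mel}] \label{thm: main}
Suppose that every pair $(p_i(x),q(x))$ has ratio in $I$, as it does for
$a=\inf_{i,x}p_i(x)/q(x)$ and $b=\sup_{i,x}p_i(x)/q(x)$. If $f$ is $\kappa$-convex
on $I$, then
\[
    \sum_i\lambda_iD_f(p_i||q)\geq D_f(R||Q)+\frac{\kappa W}{2},
\]
where
\[
    W=\frac{(1-R)^2}{1-Q}\chi^2(\rho_1||q_1)+\frac{R^2}{Q}\chi^2(\rho_2||q_2)+W_0,
    \qquad
    W_0=\int\sum_{i\neq T}\lambda_i\frac{(p_i-\bar p)^2}{q}\,d\mu .
\]
\end{thm}

If $\rho_j$ or $q_j$ is undefined, the coefficient of $\chi^2(\rho_j||q_j)$ is $0$
or $\infty$, and the whole term is given that value.

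\begin{proof}
Since $1+\chi^2(\rho_j||q_j)=\int\rho_j^2/q_j\,d\mu$, and a squared mean plus a
variance is a second moment,
\begin{equation} \label{eq: identity}
\begin{aligned}
    W+\frac{(1-R)^2}{1-Q}+\frac{R^2}{Q}
    &=\int\frac{\lambda_Tp_T^2+(1-\lambda_T)\bar p^{\,2}
        +\sum_{i\neq T}\lambda_i(p_i-\bar p)^2}{q}\,d\mu\\
    &=\sum_i\lambda_i\int\frac{p_i^2}{q}\,d\mu .
\end{aligned}
\end{equation}
Take any two lines $\alpha_1t+\beta_1$ and $\alpha_2t+\beta_2$ lying below the convex
function $g(t)=f(t)-\kappa t^2/2$ on $I$. Using the first for $i=T(x)$ and the second
for all other $i$,
\begin{align*}
    \sum_i\lambda_iD_g(p_i||q)
    &\geq\int\Big(\lambda_T(\alpha_1p_T+\beta_1q)
        +\sum_{i\neq T}\lambda_i(\alpha_2p_i+\beta_2q)\Big)d\mu\\
    &=\big[\alpha_1(1-R)+\beta_1(1-Q)\big]+\big[\alpha_2R+\beta_2Q\big].
\end{align*}
The pairs $(1-R,1-Q)$ and $(R,Q)$ are the integrals of $\lambda_T(p_T,q)$ and
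$\sum_{i\neq T}\lambda_i(p_i,q)$, so they have ratio in $I$. By Lemma
\ref{lem: lines}, the supremum over the two lines gives
\[
    \sum_i\lambda_iD_g(p_i||q)\geq D_g(R||Q).
\]
Adding $\kappa/2$ times \eqref{eq: identity} turns $g$ back into $f$ on both sides
and leaves $\kappa W/2$ on the right.
\end{proof}

The identity \eqref{eq: identity} holds in $[0,\infty]$, degenerate terms included.
Indeed, $\int(1-\lambda_T)\bar p^{\,2}/q\,d\mu$ vanishes when $R=0$ and is infinite
when $Q=0<R$, and the same applies to $\int\lambda_Tp_T^2/q\,d\mu$ with $1-R$ and
$1-Q$.

Taking $\kappa=0$ recovers \eqref{eq: GG}. Taking $n=1$ and $f(1)=0$ gives $R=Q=0$
and $D_f(p||q)\geq\frac\kappa2\chi^2(p||q)$, which is \cite[Theorem 2.1]{Mel}. For
$f(t)=(t-1)^2$ and $\kappa=2$ the function $g$ is itself a line, so the theorem is an
equality for all $\lambda_i,p_i,q$ and $T$. Hence $W$ cannot be replaced by any
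larger quantity independent of $f$.\footnote{Our $W_0$ is the explicit sum displayed
after the statement of \cite[Theorem 4.1]{Mel}. Equation (67) there has an extra
factor $1/(1-\lambda_T)$, which the equality case excludes. It also excludes the
coefficients $n^2(1-R)^2$ and $(nR/(n-1))^2$ in \cite[Corollary 4.3]{Mel}; the
correct ones appear in Corollary \ref{cor: uniform}.}

\begin{cor} \label{cor: uniform}
If in addition $n\geq2$ and $\lambda_i=1/n$, then
\[
    \frac1n\sum_iD_f(p_i||q)\geq D_f\Big(R\,\Big|\Big|\,\frac{n-1}{n}\Big)
    +\frac\kappa2\Big(n(1-R)^2\chi^2(\rho_1||q)
    +\frac{nR^2}{n-1}\chi^2(\rho_2||q)+W_0\Big).
\]
\end{cor}

\begin{proof}
Here $Q=(n-1)/n$ and $q_1=q_2=q$.
\end{proof}

For two densities, let $m=(p_1+p_2)/2$ and $V=|p_1-p_2|_{TV}$, and let
$JSD(p_1||p_2)=\frac12D(p_1||m)+\frac12D(p_2||m)$ be the Jensen--Shannon divergence.
With equal weights, the Bayes estimator gives
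\[
    R=\frac{1-V}{2},\qquad
    \rho_1=\frac{\max(p_1,p_2)}{1+V},\qquad
    \rho_2=\frac{\min(p_1,p_2)}{1-V},\qquad W_0=0 .
\]
The next bound is \cite[Corollary 4.5]{Mel}. It keeps its stated constant despite the
smaller coefficients above, because symmetrizing $t\log t$ about $1$ doubles its
convexity constant on $[0,2]$.

\begin{cor} \label{cor: JSD}
With this notation,
\[
    JSD(p_1||p_2)\geq D\Big(\frac{1+V}{2}\,\Big|\Big|\,\frac12\Big)
    +\frac{(1+V)^2\chi^2(\rho_1||m)+(1-V)^2\chi^2(\rho_2||m)}{4},
\]
and the first term on the right is at least $V^2/2$.
\end{cor}

\begin{proof}
Let $f(t)=\frac12\big(t\log t+(2-t)\log(2-t)\big)$ on $[0,2]$, so that
$f''(t)=\frac1{t(2-t)}\geq1$. As $p_1+p_2=2m$, both $D_f(p_1||m)$ and $D_f(p_2||m)$
equal $JSD(p_1||p_2)$. Apply Corollary \ref{cor: uniform} with $q=m$ and $\kappa=1$,
noting that $D_f(R||\frac12)=f(1+V)=D(\frac{1+V}{2}||\frac12)$. Finally,
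$f(1)=f'(1)=0$ and $f''\geq1$ give $f(1+V)\geq V^2/2$.
\end{proof}

\subsection{On the refinement of Pinsker's inequality}

Let $m_k=2^{-k}p_1+(1-2^{-k})p_2$ and $V_k=|m_k-p_2|_{TV}=2^{-k}V$. The densities
$\rho_1,\rho_2$ belonging to the pair $(m_k,p_2)$ are
\[
    \mathcal M_1(k)=\frac{\max(m_k,p_2)}{1+V_k},\qquad
    \mathcal M_2(k)=\frac{\min(m_k,p_2)}{1-V_k}.
\]
As in \cite{Mel}, we combine Corollary \ref{cor: JSD} with the dyadic iteration of
Tops{\o}e \cite{Top}.

\begin{thm} \label{thm: Pinsker}
For any densities $p_1$ and $p_2$,
\begin{align*}
    D(p_1||p_2)\geq2V^2+\sum_{k=0}^\infty2^{k-1}\Big(
    &(1+V_k)^2\chi^2(\mathcal M_1(k)||m_{k+1})\\
    &+(1-V_k)^2\chi^2(\mathcal M_2(k)||m_{k+1})\Big).
\end{align*}
\end{thm}

\begin{proof}
We may assume $D(p_1||p_2)<\infty$. Since $m_k+p_2=2m_{k+1}$, expanding the
logarithms gives
\[
    D(m_k||p_2)=2JSD(m_k||p_2)+2D(m_{k+1}||p_2).
\]
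Iterating from $m_0=p_1$ and discarding the last, nonnegative, term yields
$D(p_1||p_2)\geq\sum_{k\geq0}2^{k+1}JSD(m_k||p_2)$. Apply Corollary \ref{cor: JSD} to
each summand and use $\sum_{k\geq0}2^kV_k^2=2V^2$.
\end{proof}

The statement of \cite[Theorem 4.2]{Mel} omits the weights $(1\pm V_k)^2$, and in
that form it fails. On three points, take
\[
    p_1=(0.99,\,0.01,\,0),\qquad p_2=(0.01,\,0.01,\,0.98).
\]
Then $m_1=(0.5,\,0.01,\,0.49)$ and $\mathcal M_2(0)=(0.5,\,0.5,\,0)$. The single
unweighted term $\frac12\chi^2(\mathcal M_2(0)||m_1)=12.25$ already exceeds
$D(p_1||p_2)=0.99\log99<5$.

With the weights present, the two terms of index $k$ are equal. Writing the maximum
and minimum as $m_{k+1}\pm|m_k-p_2|/2$ shows that each is $\Delta_k/2-V_k^2$, where
$\Delta_k=\int(m_k-p_2)^2/(m_k+p_2)\,d\mu$ is the triangular discrimination. The right
side of Theorem \ref{thm: Pinsker} is therefore $\sum_k2^{k-1}\Delta_k$. This is the
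bound that Tops{\o}e's iteration produces from his inequality
$JSD(m_k||p_2)\geq\Delta_k/4$, so the corrected theorem is a reformulation of what is
obtained in \cite{Top}.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem: lines}]
The cases $u=v=0$ and $a=b$ are immediate. If $\alpha t+\beta\leq g(t)$ on $I$, then
$\alpha u+\beta v\leq vg(u/v)$: put $t=u/v$ when $v>0$, and divide by $t\to\infty$
when $v=0<u$, which forces $b=\infty$.

For the reverse inequality use the supporting lines
$\ell_c(t)=g(c)+g'_+(c)(t-c)$ with $c\in(a,b)$, and fix $c_0\in(a,b)$. If $t=u/v$ is
interior, take $c=t$. If $t$ is a finite endpoint and $c$ lies between $t$ and $c_0$,
monotonicity of $g'_+$ gives $\ell_c(t)\geq g(c)+g'_+(c_0)(t-c)$, which tends to
$g(t)$ as $c\to t$. If $v=0<u$, then for $c>c_0$ the slope of $\ell_c$ is at least
$(g(c)-g(c_0))/(c-c_0)$, which tends to $\lim_{t\to\infty}g(t)/t$ as $c\to\infty$.
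\end{proof}

\end{document}
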